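# Near-optimal patch approximation of convex mixed-integer problems with any fixed number of criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

The patch complexity of a multicriteria convex mixed-integer problem is the least number of simplices, each belonging to one assignment of the discrete variables, that approximate the Pareto frontier to a given accuracy. For two criteria, Diessel gave an algorithm whose number of solver calls is almost linear in this quantity. He asked whether the same is possible for more criteria.

We answer this question for every fixed number $K$ of criteria, for compact problems with scaled objectives that are accessed through an exact solver. Let $N$ be the patch complexity at accuracy $\varepsilon/2$. Up to powers of $\log(1/\varepsilon)$, our randomized algorithm reaches accuracy $\varepsilon$ with $N$ patches and $N+(N/s)^{K-1}$ solver calls. Each call consists of at most $K$ copies of the problem and a linear side system of size $s$, where $s$ can be chosen freely. Accuracy is measured by the difference volume or by the $\varepsilon$-indicator.

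Up to the same kind of factors, this number of calls is optimal in the worst case over problems of patch complexity at most $N$. An almost linear number of calls is therefore possible with side systems of size $N^{(K-2)/(K-1)}$, but not with polynomially smaller ones. We also show that $K-1$ copies do not suffice to find a near-minimal set of patches.

**Keywords:** Multicriteria optimization, mixed-integer programming, approximation, patch complexity, oracle complexity

**AMS classification:** 90C29, 90C11, 68Q25, 68U05

## 1. Motivation and Concepts

Fixing the discrete variables of a convex mixed-integer problem leaves a convex problem. A few solutions with the same discrete assignment therefore represent their whole convex hull, called a *patch*. A Pareto frontier that requires many individual points may be well approximated by a few patches.

Diessel [1] introduced the *patch complexity* $N(\varepsilon)$, the least number of patches that achieve error $\varepsilon$. For two criteria, where patches are segments, his algorithm reaches difference volume $\varepsilon$ with $O(N\alpha(N)\log(1/\varepsilon))$ solver calls. Here $N=N(\varepsilon/2)$, and $\alpha$ is the inverse Ackermann function. Each call consists of two copies of the problem and a few more constraints. Among his concluding questions are the following two, which this paper answers.

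- What should replace the segment for three or more criteria?
- Can the effort still be kept close to the patch complexity?

The bicriteria method divides the uncovered part of the objective space into simple regions and searches for a patch in each. Two difficulties arise with $K\ge3$ criteria. First, $N$ crossing patches can leave about $N^{K-1}$ gaps. Second, a good patch may extend over many regions and contribute little to each of them.

We overcome the second difficulty by using the regions only to draw random points from the uncovered feasible set. Patches are then fitted to these points without regard to the regions. We prove that the first difficulty cannot be overcome: it forces either more solver calls or larger ones.

### 1.1. Related work

For discrete problems with $n$ nondominated points, Dächert and Klamroth [2] need at most $3n-2$ scalarizations when $K=3$. For general $K$, the search region is a union of $O(n^{\lfloor K/2\rfloor})$ boxes [3]. Sylva and Crema [4] need only a linear number of calls, but their subproblems grow with every point found. These methods enumerate a finite nondominated set. In our setting the algorithm must select a small cover from a continuum of overlapping patches.

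Approximations of nearly minimal size are studied for point sets in [5] and for a single convex hull in [6]. For $K\ge3$ these works relax the accuracy, as we do, and allow a number of oracle calls polynomial in $1/\varepsilon$.

**Patches with more than two criteria.** Pettersson and Ozlen [7] compute the frontier of a mixed-integer linear problem. For convex problems, Eichfelder and Warnow [8] compute enclosures of prescribed quality. Lammel, Küfer and Süss [9] give a sandwiching method with a convergence bound. To our knowledge, no published bound for $K\ge3$ relates the number of solver calls to the patch complexity.

**Origin of the tools.** Approximate counting and sampling with an NP oracle go back to [10,11], and we use the min-wise hashing of [12]. The passage from a sample to the whole set is an Occam argument [13]. Our regions are built from the envelope decomposition of [14,15] and random sampling [16]. The test sets in Section 4.4 use cuttings [17,18], arranged in levels as in Chan and Zheng [19, Lemma 2.10]. They are related to the Mnets of [20]. Lemma 5.1 is a variant of the satisfiability coding lemma [21].

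### 1.2. Motivation and goals for the algorithm

Counting calls is informative only if their size is controlled, since one very large program could contain all desired patches at once. We therefore track four quantities:

- the number of patches returned;
- the number of solver calls;
- the number of copies of the original problem in a call;
- the size of everything else in a call.

The algorithm should not need to know the patch complexity. Its bounds should not depend on the number of variables or of efficient discrete assignments. Computations outside the solver are not counted.

### 1.3. Results and Organization of this paper

Throughout, $K\ge2$ is fixed and all constants may depend on $K$. The notation $\tilde O$ also hides a fixed power of $\log(1/\varepsilon)$. Section 2 defines the problem class and the solver model to which all results refer.

Sections 3 and 4 develop a randomized algorithm with a parameter $s\ge1$. With $N=\max\{1,N(\varepsilon/2)\}$, it returns $\tilde O(N)$ patches of error at most $\varepsilon$ after
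$$\tilde O\big(N+(N/s)^{K-1}\big)$$
calls, each with at most $K$ copies and size $\tilde O(s)$ (Main theorem 4.1).

Section 5 gives a matching worst-case lower bound on mixed-integer linear instances with $\varepsilon=\Theta(N^{-K})$ (Theorem 5.1). For $K=3$, for example, calls of polylogarithmic size are needed about $N^2$ times, while size $\sqrt N$ reduces this to about $N$.

Finally, with only $K-1$ copies, an algorithm can be forced to return $\Omega(1/\varepsilon)$ patches although one would suffice (Theorem 5.2).

## 2. The complexity of approximating Pareto frontiers with simplex patches

### 2.1. Multicriteria convex mixed-integer problems

We minimize an affine function $f:X\to\mathbb R^K$ over a nonempty compact set $X\subseteq\mathbb R^k\times\mathbb Z^m$. For every discrete assignment $d$, the *slice* $\{\xi\mid(\xi,d)\in X\}$ is convex.

Inequalities between vectors are componentwise, and $\mathbf 1$ is the all-ones vector. For $B\subseteq\mathbb R^K$ we write $B^+=B+\mathbb R^K_{\ge0}$ and say that $B$ *covers* the points of $B^+$. We put $U=f(X)^+$.

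**Assumption 2.1 (Scaling).** All nondominated points of $f(X)$ lie in $[0,1]^K$.

The scaling by ideal and nadir point used in [1] has this property. By compactness, every point of $U$ is covered by a nondominated point. In particular, $U\subseteq\mathbb R^K_{\ge0}$.

### 2.2. Patches and patch complexity

**Definition 2.1 (Simplex patch).** A *simplex patch*, or *patch*, with assignment $d$ is a set $\operatorname{conv}(v^1,\dots,v^K)$ such that $v^i\ge f(\xi^i,d)$ for some $(\xi^i,d)\in X$. The vertices need not be distinct. An *approximation* is a finite set of patches, each given with its assignment.

By convexity, $\Delta^+\subseteq U$ for every patch $\Delta$. For an approximation $A$, we write $A^+$ for the set covered by its patches.

**Definition 2.2 (Error and patch complexity).** The *difference volume* and the *$\varepsilon$-indicator* of $A$ are, respectively,
$$\operatorname{vol}\big((U\setminus A^+)\cap[0,1]^K\big)\qquad\text{and}\qquad\inf\{\theta\ge0\mid U+\theta\mathbf 1\subseteq A^+\}.$$
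We fix either one and call it the *error*. The *patch complexity* $N(\varepsilon)$ is the least number of patches in an approximation of error at most $\varepsilon$.

For $K=2$ these are the notions of [1].

### 2.3. Solver calls

**Definition 2.3 (Call).** A *call with $c$ copies* has variables $x^i=(\xi^i,d^i)\in X$ and $z^i=f(x^i)$ for $i=1,\dots,c$, together with a *side system*. The side system consists of

- bounded auxiliary variables, continuous or integer;
- rational linear constraints and a linear objective in any of the variables;
- requirements $d^i=d^j$, each written by naming $i$ and $j$.

The *size* of the call is the binary encoding length of its side system. The solver returns an optimal solution or reports infeasibility.

An algorithm learns about the instance only through calls. It must work for every way in which the solver chooses among optimal solutions. The model includes weighted sums, $\varepsilon$-constraint and Chebyshev scalarizations, fixing the discrete variables, and cuts that exclude known binary assignments. It does not include methods that inspect the constraints defining $X$.

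### 2.4. Reduction to a grid

Let $0<\varepsilon\le1/2$. If the error is the $\varepsilon$-indicator, we first halve both $f$ and $\varepsilon$, so that the nondominated points lie in $[0,1/2]^K$.

Let $G=2^L$ be the least power of two with $G\ge30K/\varepsilon$. Put
$$\tau=1/G,\qquad\Gamma=\{0,\tau,\dots,1\}^K.$$
A *grid simplex* is the convex hull of $K$ points of $\Gamma$. A *grid patch* is a patch whose $K$ vertices lie in $\Gamma$. There are at most $|\Gamma|^K$ grid simplices.

We choose a shift $\sigma$ and a tolerance $E$ as follows.

- For the difference volume, $\sigma=0$ and $E=0.9\,\varepsilon G^K$.
- For the $\varepsilon$-indicator, $\sigma$ is a multiple of $\tau$ in $[\varepsilon/2+\tau,\varepsilon-\tau]$, and $E=0$.

The *target set* and the *residual* of $A$ are
$$Y=\{u\in\Gamma\mid u-\sigma\mathbf 1\in U\},\qquad R(A)=Y\setminus A^+.$$

**Proposition 2.1 (Grid reduction).** *An approximation $A$ with $|R(A)|\le E$ has error at most $\varepsilon$. There is a set $A^*$ of $O(N(\varepsilon/2))$ grid patches with $|R(A^*)|\le\frac23E$.*

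*Proof.* Let $A_0$ consist of $N(\varepsilon/2)$ patches and have error at most $\varepsilon/2$. For $\Delta\in A_0$, the polytope $\Delta^+\cap[0,1]^K$ has $O(1)$ vertices. Any $K$ of them span a patch with the assignment of $\Delta$. Each point of the polytope is covered by a face of dimension at most $K-1$, and hence, by Carathéodory's theorem, by one of these patches.

Round the vertices of all these patches up to $\Gamma$. This gives a set $A^*$ of $O(|A_0|)$ grid patches with
$$\big(A_0^+\cap[0,1]^K\big)+\tau\mathbf 1\subseteq(A^*)^+.\tag{1}$$

*Difference volume.* Let $B=B^+$ be closed. A grid cube lies in $B$ if its lowest corner does, and it meets $B$ only if its highest corner lies in $B$. Therefore
$$0\le\tau^K|B\cap\Gamma|-\operatorname{vol}(B\cap[0,1]^K)\le(1+\tau)^K-1\le2K\tau.$$
Applied to $U$ and $A^+$, this shows that the error of $A$ differs from $\tau^K|R(A)|$ by at most $2K\tau\le\varepsilon/15$. The first claim follows.

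Shifting $A_0^+$ by $\tau\mathbf 1$, one coordinate at a time, loses volume at most $K\tau$ in the unit cube. By (1), $\tau^K|R(A^*)|\le\varepsilon/2+3K\tau\le0.6\,\varepsilon$.

*$\varepsilon$-indicator.* Let $z$ be nondominated. Rounding $z+\sigma\mathbf 1$ up gives a point $u\in Y$ with $u\le z+\varepsilon\mathbf 1$. Thus $R(A)=\emptyset$ implies that the error is at most $\varepsilon$.

If $u\in Y$, then $u-\tau\mathbf 1\in A_0^+\cap[0,1]^K$ because $\sigma-\tau\ge\varepsilon/2$. By (1), $R(A^*)=\emptyset$. ∎

From now on, $A^*$ is a smallest set of grid patches with $|R(A^*)|\le\frac23E$, and $N^*=\max\{1,|A^*|\}$. Every point of $Y$ is itself a grid patch, so $N^*\le|\Gamma|$.

## 3. The Sampled Patch Approximation Algorithm

### 3.1. The iterative sampling approach

Each round draws points from the residual and covers many of them with few patches. We first state what these two steps must achieve. Section 4 implements them.

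**Definition 3.1 (Sampling guarantee).** A *sampler* for the residual $R$ provides a number $\hat r$ with
$$0.9|R|\le\hat r\le1.1|R|.$$
If $R\ne\emptyset$, it also provides draws from $R$. Conditionally on all earlier draws, a draw returns each $u\in R$ with probability at least $1/(7|R|)$.

Lists of points may contain repetitions. Their entries are always counted with multiplicity.

**Definition 3.2 (Covering guarantee).** Let $P$ be a list of $n$ grid points and let $t\ge1$ be an integer. A set $A'$ of grid patches fulfils the *covering guarantee at level $\Lambda$* if $|A'|\le n/t$ and every grid patch covers fewer than $\Lambda t$ of the entries left uncovered by $A'$.

We will achieve a level $\Lambda(n)\ge1$ that is bounded by a polynomial in $\log n$.

> **Main Algorithm 1: Sampled Patch Approximation**
>
> Set $A\leftarrow\emptyset$ and $t\leftarrow\lceil1600\ln(|\Gamma|^K+1)\rceil$.
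>
> For $\nu=1,2,4,\dots$, let $n$ be the least positive integer with $n\ge200\,\nu\Lambda(n)t$, and perform $\lceil10\ln|\Gamma|\rceil+1$ rounds of the following steps.
>
> 1. Set up a sampler for $R(A)$. If $\hat r\le0.9E$, return $A$.
> 2. Draw a list $P$ of $n$ points.
> 3. Compute a set $A'$ fulfilling the covering guarantee for $P$ and $t$.
> 4. Set $A\leftarrow A\cup A'$.

The number $\nu$ is the current guess for $N^*$.

### 3.2. Convergence bound

**Lemma 3.1 (Progress in one round).** *Consider a round with $\nu\ge N^*$ in which the sampling guarantee holds and the algorithm does not stop. With probability at least $1-|\Gamma|^{-3}$,*
$$|R(A\cup A')|\le0.9\,|R(A)|.$$

*Proof.* Write $R=R(A)$. Since $1.1|R|\ge\hat r>0.9E$, we have
$$|R(A^*)|\le\tfrac23E\le0.82|R|.$$

For a set $F$ of at most $n/t$ grid simplices, put $B_F=(R\cap(A^*)^+)\setminus F^+$. If $|B_F|>0.08|R|$, each draw falls into $B_F$ with conditional probability at least $1/100$. By Chernoff's inequality, fewer than $n/200$ draws do so with probability at most $e^{-n/800}$.

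There are at most $(|\Gamma|^K+1)^{n/t}\le e^{n/1600}$ choices of $F$. Hence, except with probability $e^{-n/1600}\le|\Gamma|^{-3}$, every $B_F$ that contains fewer than $n/200$ entries of $P$ satisfies $|B_F|\le0.08|R|$.

Apply the covering guarantee to each patch of $A^*$. It shows that $B_{A'}$ contains fewer than $\nu\Lambda t\le n/200$ entries. The claim follows from $R(A\cup A')\subseteq R(A^*)\cup B_{A'}$. ∎

**Theorem 3.1 (Convergence).** *Suppose that each setup of a sampler fails with probability at most $|\Gamma|^{-3}$. Then, with probability at least $1-\varepsilon$, Algorithm 1 stops within $O(L^2)$ rounds at a guess $\nu<2N^*$ and returns $\tilde O(N^*)$ patches of error at most $\varepsilon$.*

*Proof.* The number of rounds with $\nu<2N^*$ is at most
$$(\log_2|\Gamma|+2)(10\ln|\Gamma|+2)\le|\Gamma|,$$
where we used $|\Gamma|\ge120^2$. The probability that a setup or the conclusion of Lemma 3.1 fails in one of them is at most $2|\Gamma|^{-2}\le\varepsilon$. Assume that no failure occurs.

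At the first guess $\nu\ge N^*$, every round that does not stop shrinks the residual by a factor $0.9$. After $\lceil10\ln|\Gamma|\rceil$ such rounds the residual is empty, and the next round stops.

Whenever the algorithm stops, $0.9|R(A)|\le\hat r\le0.9E$. Proposition 2.1 then bounds the error. Each round adds at most $n=\tilde O(N^*)$ patches. ∎

## 4. Efficiently computing samples and simplex patches

Fix an integer $s\ge1$. Since $N^*\le|\Gamma|$, larger values than $|\Gamma|$ give no further gain, and we assume $s\le|\Gamma|$.

### 4.1. Ingredients for the analysis: Prisms, envelopes and cuttings

Write $z=(z',z_K)$ with $z'\in\mathbb R^{K-1}$. A *prism* is a set
$$\{z\mid z'\in H_1\cap\dots\cap H_j,\ z_K\ge\ell(z')\},$$
where the $H_i$ are closed halfspaces and $\ell$ is affine. We call the $H_i$ its *walls* and the graph of $\ell$ its *floor*. A hyperplane of $\mathbb R^K$ is *vertical* if its equation does not involve $z_K$.

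For a grid simplex $\Delta$, the polyhedron $\Delta^+$ has $O(1)$ facets, with coefficients of $O(L)$ bits. Its nonvertical facets give inequalities $z_K\ge\ell_i(z')$. Distinguishing which $\ell_i$ is largest writes $\Delta^+$ as a union of at most $w$ prisms with at most $w$ walls each. Here $w$ depends only on $K$.

We use the following published results.

**Lemma 4.1 (Envelopes [15]; see also [14]).** *For fixed $j$, the lower envelope of $r$ simplices of dimension $j$ in $\mathbb R^{j+1}$ has $O(r^j\alpha(r))$ faces of all dimensions.*

In the next lemma simplices may be unbounded. A hyperplane *crosses* a simplex if it meets its interior.

**Lemma 4.2 (Cuttings).** *Consider $n$ hyperplanes in general position in $\mathbb R^j$, with $j$ fixed.*

(a) *(Chazelle [17].) There is a constant $\rho>1$ with the following property. If $\rho^{h-1}<n$, there are subdivisions $\Xi_0=\{\mathbb R^j\},\Xi_1,\dots,\Xi_h$, each refining its predecessor, such that $\Xi_i$ consists of $O(\rho^{ij})$ simplices, each crossed by at most $n/\rho^i$ hyperplanes.*

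(b) *(Matoušek [18].) Let $j\ge2$ and $4\le\kappa\le n$. The set of points with at most $\kappa$ hyperplanes below them is contained in a union of $O((n/\kappa)^{\lfloor j/2\rfloor})$ simplices, each crossed by at most $\kappa/4$ hyperplanes.*

### 4.2. Dividing the uncovered set into regions

**Lemma 4.3 (Regions).** *Let $A$ consist of at most $M$ grid patches, where $1\le M\le|\Gamma|^K$. Without solver calls, $\Gamma\setminus A^+$ can be partitioned into $\tilde O((1+M/s)^{K-1})$ regions. Each region is described by a mixed-integer linear system of size $\tilde O(s)$.*

*Proof.* *General position.* Write $A^+$ as a union of $O(M)$ prisms. Bring each defining inequality into the form $a\cdot(Gz)\ge a_0$ with integer data, and replace $a_0$ by $a_0-\frac12$. The coefficients can now be changed by up to $1/(8KG)$ without changing which grid points satisfy the inequality. No grid point lies on the resulting hyperplane.

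Add the vertical hyperplanes bounding $[-1,2]^{K-1}\times\mathbb R$. Also add the top $z_K=2$, treated as the floor of a prism without walls that is always present.

Perturb all hyperplanes slightly, keeping the vertical ones vertical, so that hyperplanes with a common point have linearly independent normals. This requires $O(M^{K+1})$ nonzero polynomials of bounded degree in the coefficients not to vanish. Coefficients of $O(L)$ bits therefore suffice.

Finally, close the resulting box with a horizontal bottom at height $-2^{O(L)}$, so low that it meets no floor within the box.

*Triangulating the complement of $r$ prisms.* Take any $r$ prisms, counting the top. The vertical hyperplanes of their walls divide the box into convex columns. For each column and each prism, either the interior of the column satisfies all walls of the prism, or it misses the prism. In the first case we call the prism *active* in the column.

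The part of a column below all active floors is a simple polytope. We count the vertices of all these polytopes. The bottom contributes $O(r^{K-1})$. Every other vertex lies on exactly $j$ floors and $K-j$ vertical hyperplanes, for some $1\le j\le K$.

Fix these vertical hyperplanes and the side of each on which the column lies. There are $O(r^{K-j})$ choices. The hyperplanes determine a flat of dimension $j-1$ in $\mathbb R^{K-1}$. Discard every prism that has one of them as a wall facing the other side. Over the flat, each remaining floor is the graph of an affine function on a polytope with $O(1)$ facets.

At the vertex, $j$ of these graphs meet transversally on their lower envelope. Moreover, the vertex does not lie over the boundary of any of their domains. After triangulating the domains, Lemma 4.1 bounds the number of such points by $O(r^{j-1}\alpha(r))$. For $j=1$ there is at most one.

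The polytopes thus have $O(r^{K-1}\alpha(r))$ vertices in total. A simple polytope with $v$ vertices has $K!\,v$ complete flags of faces. Recursive coning from a vertex triangulates it into at most that many simplices, without new vertices. We obtain $O(r^{K-1}\alpha(r))$ simplices.

*Choosing the prisms.* Select each prism of $A^+$ independently with probability $1/s$, and apply the construction to the selected ones. With probability at least $1/2$ we have $r=O(1+M/s)$.

The vertices of the arrangement of all hyperplanes span $O(M^{K(K+1)})$ simplices. Suppose that the interior of one of them meets more than $Cs\ln(2M)$ prisms. Then it misses all selected prisms with probability at most $(2M)^{-C}$.

For a large constant $C$, there is therefore a selection with $r=O(1+M/s)$ for which the interior of every constructed simplex meets $\tilde O(s)$ prisms. Such a selection can be found without the solver.

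*The regions.* Assign a grid point $u$ to the constructed simplex, if there is one, whose interior contains $u+(\theta,\theta^2,\dots,\theta^K)$ for all small $\theta>0$. Every point of $\Gamma\setminus A^+$ is assigned to exactly one simplex. If a point assigned to $S$ lies in a prism, it lies in the interior of that prism, so the prism meets the interior of $S$.

The region of $S$ consists of the grid points assigned to $S$ that avoid the $\tilde O(s)$ prisms meeting its interior. These regions partition $\Gamma\setminus A^+$.

Assignment to $S$ is expressed by $K+1$ weak or strict inequalities. Avoiding a prism is a disjunction of at most $w+1$ strict inequalities. All coefficients have $O(L)$ bits. Since $Gu$ is a bounded integer vector, strict inequalities can be made weak, and each disjunction can be modelled with $O(1)$ binary variables. ∎

### 4.3. Sampling from the residual

**Proposition 4.1 (Realization of the sampling guarantee).** *For $A$ as in Lemma 4.3, a sampler can be set up with $\tilde O((1+M/s)^{K-1})$ calls and failure probability at most $|\Gamma|^{-3}$. Each draw takes one further call. All calls have one copy and size $\tilde O(s)$.*

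*Proof.* Choose a prime $p$ between $1000|\Gamma|$ and $2000|\Gamma|$. For uniformly random $a\in\mathbb Z_p^K$ and $a_0\in\mathbb Z_p$, the values
$$h(u)=\big(a\cdot(Gu)+a_0\big)\bmod p,\qquad u\in\Gamma,$$
are uniform on $\{0,\dots,p-1\}$ and pairwise independent.

For a region $Q$, solve
$$\begin{aligned}
\min\ &\mu\\
\text{s.t. }&x\in X,\quad f(x)\le u-\sigma\mathbf 1,\quad u\in Q,\\
&\mu=a\cdot(Gu)+a_0-p\,y,\quad0\le\mu\le p-1,\quad y\in\{0,\dots,KG\}.
\end{aligned}\tag{2}$$
This call minimizes $h$ over $Y\cap Q$. It is infeasible exactly when $r:=|Y\cap Q|$ is zero, and then we use the estimate zero. Assume $r>0$.

*Counting.* For $j\in\{0,\dots,p\}$ put $\beta_j=rj/p$. The first two Bonferroni inequalities give, for the optimal value $\mu$,
$$\beta_j-\beta_j^2/2\le\Pr[\mu<j]\le\beta_j.$$

Repeat (2) with $O(L)$ independent hash functions. By Hoeffding's inequality, with probability at least $1-|\Gamma|^{-3}$, the observed frequencies of $\mu<j$ are within $0.001$ of their probabilities for all $j$ and all regions.

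Let $j^*$ be the first index whose frequency is at least $0.05$. Then $\beta_{j^*}\ge0.049$. Since $r/p\le0.001$, some index has $\beta_j\in[0.053,0.054]$, and its frequency exceeds $0.05$. Hence $\beta_{j^*}\le0.054$.

The estimate $p/(20j^*)=r/(20\beta_{j^*})$ therefore lies in $[0.9r,1.1r]$. Let $\hat r$ be the sum of the estimates over all regions.

*Drawing.* Choose a region with probability proportional to its estimate. Solve (2) with a fresh hash function and return $u$.

Fix $u\in Y\cap Q$, and condition on a value $h(u)<\lfloor p/(2r)\rfloor$. By pairwise independence, some other point of $Y\cap Q$ has value at most $h(u)$ with probability at most $1/2$. So $u$ is the unique minimizer with probability at least
$$\frac{\lfloor p/(2r)\rfloor}{2p}\ge\frac1{5r}.$$
Whatever the solver does in case of ties, $u$ is returned with probability at least
$$\frac{0.9\,r}{1.1\,|R(A)|}\cdot\frac1{5r}\ge\frac1{7|R(A)|}.\qquad∎$$

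### 4.4. Finding patches that cover many sample points

**Formulation of the MIP.** Let $T$ be a list of grid points. The following *covering call* finds a grid patch that covers as many entries of $T$ as possible:
$$\begin{aligned}
\max\ &\sum_{u\in T}y_u\\
\text{s.t. }&(\xi^i,d)\in X,\quad f(\xi^i,d)\le v^i,\quad v^i\in\Gamma&&(i=1,\dots,K),\\
&\sum_i\theta_{ui}v^i\le u+(1-y_u)\mathbf 1&&(u\in T),\\
&\sum_i\theta_{ui}=1,\quad\theta_{ui}\ge0,\quad y_u\in\{0,1\}&&(u\in T).
\end{aligned}\tag{3}$$

To make the side system linear, write the coordinates of $Gv^i$ in binary. The product $\pi$ of a weight $\theta\in[0,1]$ and a bit $\beta$ is described exactly by
$$0\le\pi\le\theta,\qquad\theta+\beta-1\le\pi\le\beta.$$
For $|T|\le s+O(L)$, the call has $K$ copies and size $\tilde O(s)$. It also returns the feasible solutions that generate the patch.

The whole sample is in general too long for (3). We replace it by a family of sublists.

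**Lemma 4.4 (Test sets).** *Let $P$ be a list of at most $n$ grid points. Without solver calls, one can compute a family $\mathcal T$ of*
$$O\big((1+n/s)^{K-1}\log^w(2n)\big)$$
*sublists with the following property, where $\lambda=\lambda(n)=O(\log^w(2n))$ and $\lambda\ge1$. For every grid simplex $\Delta$ there is a $T\in\mathcal T$ such that*
$$|T\cap\Delta^+|\ge|P\cap\Delta^+|/\lambda,$$
*and such that $|T|\le s$ or $T\subseteq\Delta^+$.*

*Proof.* We may take $n=|P|$. One of the at most $w$ prisms forming $\Delta^+$ contains a $1/w$ share of $P\cap\Delta^+$. It therefore suffices to prove the statement for prisms $\Pi$ with $j\le w$ walls, with $\log^j$ in place of $\log^w$. Missing walls can be supplied by halfspaces that contain the projection of the grid.

We may assume general position. There are only finitely many ways for the inequalities of a prism to divide $\Gamma$. For each, choose a generic representative with no grid point on a bounding hyperplane. A sufficiently small perturbation of the entries of $P$ preserves their positions relative to all representatives. Afterwards, the representatives can still be moved slightly, so that the dual points used below avoid all simplex boundaries.

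If $n\le4s$, split $P$ into four lists of length at most $s$. Otherwise we proceed by induction on $j$.

*No walls.* The halfspace $z_K\ge a\cdot z'-a_0$ contains $u$ exactly when $a_0\ge a\cdot u'-u_K$. Thus each entry defines a hyperplane in the dual space of pairs $(a,a_0)\in\mathbb R^K$. The entries in $\Pi$ correspond to the hyperplanes below the dual point of $\Pi$.

Apply Lemma 4.2(b) with $\kappa=\min\{n,2^i\cdot4s\}$ for $i=0,1,\dots$, until $\kappa=n$. Keep only simplices whose interior contains a point with at most $\kappa$ hyperplanes below it.

- For $\kappa=4s$, at most $5s$ hyperplanes cross a given simplex or pass below it. Split the corresponding entries into five lists of length at most $s$, and add them to $\mathcal T$. This handles all $\Pi$ with $|P\cap\Pi|\le4s$.
- For each larger $\kappa$ and each simplex, add the list of entries whose hyperplanes pass below the simplex without crossing it. Suppose that $\kappa/2\le|P\cap\Pi|\le\kappa$. The simplex containing the dual point of $\Pi$ gives a list $T\subseteq\Pi$ with $|T|\ge|P\cap\Pi|-\kappa/4\ge|P\cap\Pi|/2$.

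The number of lists is $O((n/s)^{\lfloor K/2\rfloor})$, and $\lfloor K/2\rfloor\le K-1$.

*One more wall.* Project $P$ to $\mathbb R^{K-1}$ and dualize there. Apply Lemma 4.2(a) with $h=\lceil\log_\rho(n/s)\rceil$.

For every simplex of $\Xi_i$ with $i\ge1$, form two *inner lists*. They consist of the entries whose hyperplanes cross the parent simplex but pass above, respectively below, the simplex itself. Their length is at most $n/\rho^{i-1}$, and this bound exceeds $s$. For every simplex of $\Xi_h$, also form a *leaf list* of the at most $s$ entries whose hyperplanes cross it.

Let $\mathcal T$ consist of all leaf lists and of the families for $j-1$ walls of all inner lists. Its size is
$$O\Big(\rho^{h(K-1)}+\sum_{i=1}^h\rho^{i(K-1)}\Big(\frac{n}{\rho^{i-1}s}\Big)^{K-1}\log^{j-1}(2n)\Big)=O\big((n/s)^{K-1}\log^j(2n)\big).$$

Let $H$ be the last wall of $\Pi$, and follow its dual point through $\Xi_1,\dots,\Xi_h$. Each entry satisfying $H$ belongs to the final leaf list or to one of $h$ inner lists all of whose entries satisfy $H$. One of these $h+1$ lists contains a $1/(h+1)$ share of $P\cap\Pi$.

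If it is the leaf list, we are done. On such an inner list the wall $H$ is redundant, and the induction hypothesis applies. ∎

**Proposition 4.2 (Realization of the covering guarantee).** *Let $n\le G^{O(1)}$. The covering guarantee at level $\Lambda=4\lambda(n)$ can be fulfilled with $n+\tilde O((1+n/s)^{K-1})$ calls, each with $K$ copies and size $\tilde O(s)$.*

*Proof.* Every nonempty list $T$ has a sublist $T_0$ of length $O(L)$ such that any grid simplex covering $T_0$ covers at least half of $T$. To see this, draw $\lceil K\log_2|\Gamma|\rceil+1$ entries independently and uniformly. A grid simplex that covers less than half of $T$ covers all of them with probability at most $\frac12|\Gamma|^{-K}$. Hence a suitable $T_0$ exists, and it can be found without the solver.

We work in phases. Whenever a patch is accepted, all entries it covers are deleted. At the start of a phase, compute $\mathcal T$ for the remaining entries. Then process each $T\in\mathcal T$ as follows.

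- If $|T|\le s$, solve (3) for the undeleted entries of $T$. If the patch covers at least $t$ of them, accept it and repeat. Otherwise move on.
- If $|T|>s$, solve (3) once for $T_0$. Accept the patch if it covers at least $t$ undeleted entries of $P$.

Each accepted patch deletes at least $t$ entries, so at most $n/t$ patches are accepted. Each phase has at most $|\mathcal T|$ calls whose patch is not accepted.

Suppose that a grid patch $\Delta$ covers $r\ge4\lambda t$ remaining entries at the start of a phase. Let $T$ be its test set from Lemma 4.4.

If $|T|\le s$, then $T\cap\Delta^+$ has at least $r/\lambda$ entries. Fewer than $t$ of them survive, because $\Delta$ is feasible in (3).

If $|T|>s$, then $\Delta$ covers all of $T$. The patch returned by (3) therefore covers $T_0$, and hence at least $r/(2\lambda)$ entries of $T$. Whether or not this patch is accepted, fewer than $t$ of those entries survive.

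In both cases the phase deletes at least $r/(2\lambda)-t\ge r/(4\lambda)$ entries covered by $\Delta$. After $\lceil4\lambda\ln n\rceil+1$ phases, every grid patch covers fewer than $4\lambda t$ remaining entries. ∎

### 4.5. Performance of the algorithm

**Main theorem 4.1 (Performance of the Sampled Patch Approximation Algorithm).** *Fix $K\ge2$ and either error measure. Consider a compact convex mixed-integer problem satisfying Assumption 2.1. Let $0<\varepsilon\le1/2$, let $s\ge1$ be an integer, and put $N=\max\{1,N(\varepsilon/2)\}$.*

*With probability at least $1-\varepsilon$, Algorithm 1 returns an approximation of error at most $\varepsilon$ with $\tilde O(N)$ patches, after*
$$\tilde O\big(N+(N/s)^{K-1}\big)$$
*solver calls. Each call has at most $K$ copies and size $\tilde O(s)$. The algorithm does not need to know $N$.*

*Proof.* Proposition 2.1 gives $N^*=O(N)$. By Propositions 4.1 and 4.2, Theorem 3.1 applies. In each of its $O(L^2)$ rounds, the sample size and the number of known patches are $\tilde O(N^*)$. The same propositions then bound the number of calls per round by $\tilde O(N+(1+N/s)^{K-1})$. ∎

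**Remark 4.1 (An almost linear number of calls).** The parameter $s$ may change with the guess. Taking $s=\lceil\nu^{(K-2)/(K-1)}\rceil$ gives $\tilde O(N)$ calls of size $\tilde O(N^{(K-2)/(K-1)})$, still without knowledge of $N$. For $K=2$ this recovers the bound of [1] up to logarithmic factors. In that case the method of [1] has the advantages of being deterministic and much simpler.

## 5. Establishing optimality of the algorithm

### 5.1. What a small call can detect

Let $\omega$ be a finite sequence of independent coordinates, each uniform on a set of $M$ values. A *term* prescribes the values of at most $c$ coordinates. Given a collection of terms, put $g(\omega)=1$ if $\omega$ satisfies one of them, and $g(\omega)=0$ otherwise.

A coordinate is *critical* at $\omega$ if $g(\omega)=0$ and changing this coordinate alone can make $g$ equal to $1$.

**Lemma 5.1 (Few critical coordinates).** *For $t>0$, the probability that at least $t$ coordinates are critical is at most $\exp(-t/(3cM))$.*

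*Proof.* Independently of $\omega$, choose a set $H$ of coordinates by including each with probability $1/c$. Let $V$ count the $i\in H$ for which there is a term that

- involves $i$ and no other coordinate of $H$, and
- agrees with $\omega$ outside $H$.

The number $V$ depends only on $H$ and the coordinates outside $H$. Given these, $g(\omega)=0$ requires each counted coordinate to avoid a particular value. This has probability at most $(1-1/M)^V\le e^{-V/M}$. Hence
$$\mathbb E\big[\mathbb 1_{g=0}\,e^{V/M}\big]\le1.$$

Now fix $\omega$ with at least $t$ critical coordinates. Each of them is counted with probability at least $\frac1c(1-\frac1c)^{c-1}\ge\frac1{3c}$. By Jensen's inequality, $\mathbb E_H\,e^{V/M}\ge e^{t/(3cM)}$. Comparing the two bounds proves the claim. ∎

In both constructions below there are $K$ continuous variables, which are also the objectives. The discrete assignment is a *label*, and every available label has a rational polytope in $[0,1]^K$ as its slice.

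Such a problem with $\ell$ possible labels is a mixed-integer linear program with $\lceil\log_2\ell\rceil$ binary variables. Encode the labels in binary. Relax the inequalities of each slice by a large multiple of the Hamming distance from its code. Require distance at least one from every code that is not available.

### 5.2. The number of calls

**Theorem 5.1 (Lower bound on the number of calls).** *Fix $K\ge2$ and either error measure. For every sufficiently large $N$ there are $\varepsilon=\Theta(N^{-K})$ and a family of mixed-integer linear programs with the following properties.*

(a) *Each program has $K$ continuous and $O(\log N)$ binary variables and satisfies Assumption 2.1. Its nondominated set is a union of at most $N$ patches.*

(b) *Suppose that, on each of these programs, a randomized algorithm returns with probability at least $2/3$ an approximation of error at most $\varepsilon$ within $q$ calls. If the calls have at most $c$ copies and size at most $b$, then*
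$$q=\Omega\left(\frac{N}{c\log N}+\Big(\frac{N}{c\,(b+c\log N)}\Big)^{K-1}\right).$$

The theorem places no restriction on the number of patches returned.

*Proof.* *The instances.* Put $D=K-1$ and $n=\lfloor(N-3)/D!\rfloor$. Define
$$\psi(y)=\Big(y,\ 1-\frac1D\sum_{k=1}^Dy_k\Big),\qquad y\in[0,1]^D.$$
No point in the image of $\psi$ dominates another. There are three kinds of labels:

- a *ridge* $(k,i)$, for $1\le k\le D$ and $1\le i\le n$, with slice $\psi(\{y\mid y_k=i/(n+1)\})$;
- a *site* $j\in\{1,\dots,n\}^D$, whose slice is the point $p_j=\psi(j/(n+1))$;
- two *anchors*, whose slices are the points $\psi(0)$ and $\psi(\mathbf 1)$.

The total number of labels is $\ell=O(n^D)$.

For a set $\omega$ of ridges, the available labels of the instance $X_\omega$ are the anchors, the ridges of $\omega$, and the sites on these ridges. The other sites are called *holes*. The instance $X_{\omega,j}$ has, in addition, the hole $j$ available.

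A ridge is an affine image of a $(D-1)$-cube, so it is a union of $(D-1)!$ patches. Each nondominated set is therefore a union of at most $D!\,n+3\le N$ patches. This proves (a).

Put
$$\eta=\frac1{2K(n+1)},\qquad B_j=p_j+[0,\eta]^K\subseteq[0,1]^K,\qquad\varepsilon=\eta^K/2.$$
Suppose that $\psi(y)$ covers a point of $B_j$, and let $v=y-j/(n+1)$. Then $v_k\le\eta$ for all $k$, and $\sum_kv_k\ge-D\eta$. It follows that
$$|v_k|\le(2D-1)\eta<1/(n+1)\qquad\text{for all }k.$$
Thus only the site $j$ and the $D$ ridges through it cover any point of $B_j$.

If $j$ is available, an approximation of error at most $\varepsilon$ must cover a point of $B_j$, under either error measure. Consequently:

$(\ast)$ A correct output covers a point of $B_j$ if and only if the site $j$ is available.

*The solver.* For each possible call, consider the tuples that assign a label to each copy and for which the call is feasible on the corresponding slices. Fix an optimal solution for each tuple. Rank the tuples by their optimal values, breaking ties in any fixed way.

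On a given instance, the solver returns the solution of the first tuple whose labels are all available. If there is none, it reports infeasibility, which we rank last. This is a valid solver, and every call has at most $\ell^c+1$ possible answers.

*The first term.* Consider the $2^n$ instances $X_\omega$ in which $\omega$ contains only ridges $(1,i)$. By $(\ast)$, no output is correct for two of them. For fixed random bits, an algorithm has at most $(\ell^c+1)^q$ possible outputs within $q$ calls. Averaging gives $(\ell^c+1)^q\ge\frac23\,2^n$, and so $q=\Omega(N/(c\log N))$.

*The second term.* There are at most $\beta=2^{b+1}(\ell^c+1)$ pairs of a call and an answer. For each pair, put $g(\omega)=1$ if some tuple ranked before the answer is available in $X_\omega$.

The availability of a label is witnessed by at most one ridge. So $g$ is given by terms that each require at most $c$ ridges to be present.

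Include every ridge in $\omega$ independently with probability $1/2$, and put
$$t=6c(\ln\beta+2)=O\big(c(b+c\log N)\big).$$
By Lemma 5.1 with $M=2$, with probability at least $1-e^{-2}$ every one of the functions $g$ has fewer than $t$ critical ridges. With probability tending to one, at least $n/3$ ridges are absent in each direction. Fix $\omega$ with both properties. It has at least $(n/3)^D$ holes.

Suppose that a call is answered differently on $X_{\omega,j}$ and on $X_\omega$. Then a tuple ranked before the answer on $X_\omega$ is available in $X_{\omega,j}$. This tuple is also available in $X_{\omega\cup\{r\}}$ for each of the $D$ ridges $r$ through $j$. All these ridges are therefore critical for the function $g$ of this call and its answer on $X_\omega$.

A hole is determined by its $D$ ridges. Hence each call distinguishes at most $t^D$ of the instances $X_{\omega,j}$ from $X_\omega$.

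Fix the random bits of the algorithm and run it on $X_\omega$ for up to $q$ calls. For all but $qt^D$ holes $j$, the run on $X_{\omega,j}$ is identical. By $(\ast)$, the output of this common run, if there is one, is correct for at most one hole.

Averaging over the holes and the random bits gives
$$\frac23\le\frac{qt^D+1}{(n/3)^D}.$$
Thus $q=\Omega((N/t)^{K-1})$. ∎

On these instances $\log(1/\varepsilon)=\Theta(\log N)$ and $N(\varepsilon/2)\le N$. Comparison with Main theorem 4.1 and Remark 4.1 gives the following.

**Corollary 5.1 (The optimal trade-off).** *Allow calls with $K$ copies, or with any larger number of copies that is $\tilde O(1)$. In the worst case over accuracies and over problems with $N(\varepsilon/2)\le N$, and up to powers of $\log(1/\varepsilon)$:*

- *with calls of size $\tilde O(s)$, a number $N+(N/s)^{K-1}$ of calls is necessary and sufficient;*
- *for $\tilde O(N)$ calls, size $N^{(K-2)/(K-1)}$ is necessary and sufficient.*

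### 5.3. The number of copies

**Theorem 5.2 ($K$ copies are necessary).** *Fix $K\ge2$ and either error measure. There is a constant $\gamma>0$ such that the following holds for all sufficiently small rational $\varepsilon>0$ and all $q,b\ge1$.*

*There is a family of mixed-integer linear programs with $O(\log(qb/\varepsilon))$ binary variables, satisfying Assumption 2.1, in which every nondominated set is a single patch. No randomized algorithm making at most $q$ calls, each with at most $K-1$ copies and size at most $b$, returns on every one of them, with probability at least $2/3$, an approximation of error at most $\varepsilon$ with fewer than $\gamma/\varepsilon$ patches.*

Recall that patches must be returned with their assignments, and that the solver may choose among optimal solutions. The proof uses both conventions.

*Proof.* *Thin slices.* Let $\Sigma$ be the convex hull of the unit vectors of $\mathbb R^K$. Choose $O(\varepsilon^{-(K-1)})$ rational vectors that are $\varepsilon$-dense, in the maximum norm, in $\{a\mid\|a\|_\infty=1\}$. The nonempty sets
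$$\{y\in\Sigma\mid|a\cdot y|\le\varepsilon\}$$
given by these vectors are called *slabs*. Let $M$ be their number.

Any $K-1$ points of $\Sigma$ lie on a hyperplane through the origin. Since $\|y\|_1=1$ on $\Sigma$, they lie in a common slab.

If $\|a\|_\infty=1$ and $\zeta\le1/2$, the condition $|a\cdot y|\le\zeta$ holds on an $O(\zeta)$ fraction of $\Sigma$. Indeed, $|a\cdot y|=1$ at some vertex. If the condition holds anywhere, the gradient along $\Sigma$ is therefore bounded away from zero.

Consider the layer
$$W=\{y+\theta\mathbf 1\mid y\in\Sigma,\ y\le\tfrac23\mathbf 1,\ 0\le\theta\le C\varepsilon\}.$$
Choose the constant $C\ge2$ so that $\operatorname{vol}(W)\ge2\varepsilon$. For small $\varepsilon$, the layer lies in the unit cube. If $U=\Sigma^+$, an approximation of error at most $\varepsilon$ covers at least half of $W$, under either measure.

If $\bar y\in\Sigma$ satisfies $\bar y\le y+\theta\mathbf 1$, then $\|\bar y-y\|_1\le2K\theta$. So a slab covers $y+\theta\mathbf 1\in W$ only if $|a\cdot y|\le(1+2KC)\varepsilon$. It thus covers an $O(\varepsilon)$ fraction of $W$. For a suitable $\gamma>0$, fewer than $\gamma/\varepsilon$ slabs cannot cover half of $W$.

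*The instances.* Take $\ell$ labels, and let $\omega$ assign an independent uniformly random slab to each. This defines $X_\omega$. Obtain $X_{\omega,d}$ by replacing the slice of label $d$ with $\Sigma$.

The nondominated set of $X_{\omega,d}$ is the patch $\Sigma$. A correct output with fewer than $\gamma/\varepsilon$ patches must name the label $d$.

Put $c=K-1$. As $\omega$ varies, a call has at most $(\ell M)^c+1$ possible optimal values on $X_\omega$, counting infeasibility as the worst value. For each call and each such value, put $g(\omega)=1$ if a strictly better solution exists in $X_\omega$. This function is given by terms that prescribe the slabs of at most $c$ labels.

By Lemma 5.1 and a union bound, we can fix $\omega$ so that every such function has fewer than
$$t=O\big(M(b+\log(\ell M))\big)$$
critical labels. The family consists of the instances $X_{\omega,d}$ for this $\omega$.

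*The solver.* Fix the answers on $X_\omega$. On $X_{\omega,d}\supseteq X_\omega$, let the solver give the same answer unless a strictly better solution exists.

Such a solution uses at most $K-1$ points with label $d$. They lie in a common slab, and assigning that slab to $d$ keeps the solution feasible. Hence $d$ is critical. Each call is therefore answered differently for fewer than $t$ labels $d$.

For fixed random bits, the run on $X_{\omega,d}$ equals the run on $X_\omega$ for all but $qt$ labels. If this run returns fewer than $\gamma/\varepsilon$ patches, it names fewer than $\gamma/\varepsilon$ labels. For a uniformly random $d$, the success probability is thus at most
$$(qt+\gamma/\varepsilon)/\ell.$$
Since $t$ grows only logarithmically with $\ell$, this is less than $2/3$ for some $\ell$ polynomial in $qb/\varepsilon$. ∎

For $K=2$, the theorem shows that the second copy in Diessel's subproblem is essential in this model. Scalarizations with a single copy cannot give a guarantee in terms of the patch complexity and the accuracy alone.

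## 6. Conclusion and Future Work

For every fixed number of criteria, a near-minimal set of simplex patches can be found with a number of solver calls governed by the patch complexity. Up to logarithmic factors, we determined the worst-case trade-off between the number of calls and their size. Two criteria is the only case in which small calls and an almost linear number of calls can be guaranteed together.

The results concern oracle complexity. We have not optimized the constants, the logarithmic powers or the work outside the solver, and we report no experiments. In particular, the congruence in (2) may be difficult for current solvers. Several questions remain:

- Can the trade-off be attained deterministically, without congruence constraints?
- Can the output be reduced to $O(N\log(1/\varepsilon))$ patches within the same bound on the calls?
- What is the optimal number of calls for $K\ge3$ when $\varepsilon$ is much larger than $N^{-K}$?
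- Which conditions on a problem exclude the crossing ridges of Theorem 5.1 and allow an almost linear number of small calls?

## References

[1] Diessel E. An adaptive patch approximation algorithm for bicriteria convex mixed-integer problems. Preprint, Optimization Online; 2020.

[2] Dächert K, Klamroth K. A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. J Global Optim. 2015;61(4):643–676.

[3] Klamroth K, Lacour R, Vanderpooten D. On the representation of the search region in multi-objective optimization. Eur J Oper Res. 2015;245(3):767–778.

[4] Sylva J, Crema A. A method for finding the set of non-dominated vectors for multiple objective integer linear programs. Eur J Oper Res. 2004;158(1):46–55.

[5] Vassilvitskii S, Yannakakis M. Efficiently computing succinct trade-off curves. Theor Comput Sci. 2005;348(2–3):334–356.

[6] Diakonikolas I, Yannakakis M. Succinct approximate convex Pareto curves. In: Proc. SODA; 2008. p. 74–83.

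[7] Pettersson W, Ozlen M. Multi-objective mixed integer programming: an objective space algorithm. arXiv:1909.03829; 2019.

[8] Eichfelder G, Warnow L. A hybrid patch decomposition approach to compute an enclosure for multi-objective mixed-integer convex optimization problems. Preprint, Optimization Online; 2021.

[9] Lammel I, Küfer KH, Süss P. An approximation algorithm for multiobjective mixed-integer convex optimization. Math Meth Oper Res. 2024. doi:10.1007/s00186-024-00870-3.

[10] Stockmeyer L. The complexity of approximate counting. In: Proc. STOC; 1983. p. 118–126.

[11] Jerrum MR, Valiant LG, Vazirani VV. Random generation of combinatorial structures from a uniform distribution. Theor Comput Sci. 1986;43:169–188.

[12] Broder AZ, Charikar M, Frieze AM, Mitzenmacher M. Min-wise independent permutations. J Comput Syst Sci. 2000;60(3):630–659.

[13] Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK. Occam's razor. Inf Process Lett. 1987;24(6):377–380.

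[14] Pach J, Sharir M. The upper envelope of piecewise linear functions and the boundary of a region enclosed by convex plates: combinatorial analysis. Discrete Comput Geom. 1989;4:291–309.

[15] Edelsbrunner H. The upper envelope of piecewise linear functions: tight bounds on the number of faces. Discrete Comput Geom. 1989;4:337–343.

[16] Clarkson KL. New applications of random sampling in computational geometry. Discrete Comput Geom. 1987;2:195–222.

[17] Chazelle B. Cutting hyperplanes for divide-and-conquer. Discrete Comput Geom. 1993;9:145–158.

[18] Matoušek J. Reporting points in halfspaces. Comput Geom. 1992;2(3):169–186.

[19] Chan TM, Zheng DW. Simplex range searching revisited: how to shave logs in multi-level data structures. In: Proc. SODA; 2023. arXiv:2210.10172.

[20] Mustafa NH, Ray S. ε-Mnets: hitting geometric set systems with subsets. Discrete Comput Geom. 2017;57(3):625–640.

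[21] Paturi R, Pudlák P, Zane F. Satisfiability coding lemma. Chicago J Theor Comput Sci. 1999; Article 11.
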